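# Distributed Maximization with Unknown Submodularity Ratios: Randomization Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents on a connected graph who must agree on $K$ elements that make the average of their monotone set functions large. The known guarantee for the distributed greedy algorithm depends on the smallest of the agents' submodularity ratios $\gamma_1,\dots,\gamma_n$. We ask whether each agent can instead be credited with its own factor $1-e^{-\gamma_i}$ when nobody knows these ratios. We give a randomized consensus algorithm that does so, up to a factor $1-\epsilon$, with polynomial computation and communication. We then prove that, for an absolute constant $\epsilon>0$, every deterministic algorithm needs $2^{\Omega(n)}$ function evaluations, even if it is centralized. Up to the constant in the exponent, this is the cost of guessing all the ratios. Finally, we show that the factors $1-e^{-\gamma_i}$ are optimal and cannot be obtained by evaluating only the average.

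## I. Introduction

Agents in a network often have to make one joint selection, such as a set of sensor locations or of features, that each of them evaluates differently. When their objectives have diminishing returns, greedy selection achieves a $1-1/e$ fraction of the optimum [2]. Many objectives in estimation and regression have this property only approximately. The guarantee is then $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio [3].

Ye and Sundaram [1] carried these guarantees over to networks. Their algorithm is deterministic, needs no knowledge of the local ratios $\gamma_i$, and approaches the factor $1-e^{-\gamma_c}$, where $\gamma_c=\min_i\gamma_i$. A single agent with a poor ratio therefore lowers the factor for the whole network. In this paper, we ask whether an algorithm that does not know the ratios can give each agent's contribution its own factor. The answer depends on whether the algorithm may use randomness.

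### Related Work

For a single function, $1-e^{-\gamma}$ is optimal with polynomially many evaluations [4], [5], and estimating $\gamma$ takes exponentially many [6]. Following Feldman [7], Harshaw et al. [5] use time-varying weights to give different factors to one approximately submodular term and one linear term. They handle an unknown ratio by trying a grid of values. Their method extends to $n$ agents, but the grid then has exponential size. Decentralized algorithms for submodular objectives appear in [8], and Zhang et al. [9] give a parameter-free multi-agent algorithm whose guarantee involves one common ratio.

Our algorithm derives linear bounds from prefixes of a random set. For one submodular function, this was done by Buchbinder, Naor and Wajc [10], building on Vondrák [11]. Here, each agent also has to learn its own ordering of the random set.

Buchbinder and Feldman derandomized the optimal guarantees for unconstrained submodular maximization [12] and for monotone submodular maximization over a matroid [13]. In contrast, our guarantee cannot be derandomized. Hart and Nisan [14] proved a separation of this kind for correlated equilibria. Their result suggested ours, although the proofs differ.

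### Contributions

We determine how many function evaluations are needed to come within a small constant $\epsilon$ of the agent-wise guarantee.

| | Ratios known | Ratios unknown |
|---|---|---|
| Randomized | polynomial | polynomial (Theorem 1) |
| Deterministic | polynomial (Proposition 1, after [5]) | $2^{\Theta(n)}$ up to polynomial factors (Proposition 1, Theorem 2) |

The randomized algorithm runs in the communication model of [1]. We also show that the guarantee is optimal for every vector of positive ratios. Algorithms that see only the average function can be held to $0.81$ times this guarantee.

### Notation and terminology

The ground set $V$ has $m$ elements. For a set function $g$, we write $g(A|B)=g(A\cup B)-g(B)$ and abbreviate $\{v\}$ to $v$. We call $g$ normalized if $g(\emptyset)=0$, and monotone if $g(A|B)\ge0$ for all $A,B$. For a probability vector $x$ on $V$, let $S_x$ be the set of elements seen in $K$ independent draws from $x$. We write $a^+=\max\{a,0\}$ and $\varphi(\lambda)=\int_0^1e^{-\lambda s}ds$, so that $\lambda\varphi(\lambda)=1-e^{-\lambda}$.

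## II. Problem Formulation

**Definition 1.** The submodularity ratio of a monotone function $g$ is the largest $\gamma\in[0,1]$ such that, for all $A,B\subseteq V$,
$$\sum_{v\in A}g(v|B)\ge\gamma\, g(A|B).\tag{1}$$

The agents $\mathcal N=\{1,\dots,n\}$ are the nodes of a connected undirected graph $\mathcal G$ of diameter $d(\mathcal G)$. Agent $i$ can query the values of a normalized monotone function $f_i$, whose ratio $\gamma_i$ is unknown. The agents must output a common set of at most $K\le m$ elements, which is evaluated by $f=\frac1n\sum_if_i$. Our benchmark is
$$\Lambda=\max_{|O|=K}\ \frac1n\sum_{i=1}^n(1-e^{-\gamma_i})f_i(O).\tag{2}$$
It is at least $(1-e^{-\gamma_c})\max_{|S|\le K}f(S)$, and it remains meaningful when some ratios are zero.

**Assumption 1.** The agents exchange real vectors with their neighbors in synchronous steps. They know $n$, $d(\mathcal G)$ and the design parameters. Agent $i$ knows row $i$ of a symmetric stochastic matrix $W$ supported on the edges and the diagonal. The second largest eigenvalue modulus $\mu$ of $W$ is less than $1$.

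We will use three consequences of Definition 1. First, for every $\lambda\ge\gamma_i$ and all sets $O,B$,
$$\sum_{v\in O}f_i(v|B)\ge\gamma_if_i(O)-\lambda f_i(B).\tag{3}$$

Second, by telescoping, (1) holds for $(A,B)$ if $g(v|B)\ge\gamma g(v|B')$ for all $v\in A$ and $B'\supseteq B$.

Third, replacing $g$ by $\min\{C,g\}$ does not lower its ratio. Indeed, if $g(B\cup v)\ge C$ for some $v\in A$, that term alone gives (1). Otherwise, the left side of (1) is unchanged and the right side does not increase.

## III. A Randomized Distributed Algorithm

The agents maintain a common probability vector $x$ on $V$. In each round, every agent privately computes a score for each element. The scores are averaged by consensus and used to update $x$. We need agent $i$'s scores to average at least $(1-e^{-\gamma_i})f_i(O)$ on every $K$-set $O$, and at most about $\mathbb Ef_i(S_x)$ under $x$.

Fix an agent $i$. A *label* is a pair $\theta=(\lambda,a)\in[0,1]\times\mathbb R_{\ge0}$, which we view as a guess of $(\gamma_i,f_i(O))$. A *token* is an element together with a label. Different tokens may carry different guesses.

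Take $K-1$ tokens $(v_l,\lambda_l,a_l)$ and a permutation $\pi$ of $\{1,\dots,K\}$. For $a\ge0$, say that token $l$ *precedes* $a$ if $(a_l,\pi(l))$ is lexicographically smaller than $(a,\pi(K))$. Let $B_a$ be the set of elements of the preceding tokens. Let $w_a$ be the product of $1-\lambda_l/K$ over the remaining tokens. Define
$$u(v,\lambda,a)=(1-e^{-\lambda})a+w_a\big[Kf_i(v|B_a)-\lambda(a-f_i(B_a))\big].\tag{4}$$

**Lemma 1.** Let $K$ tokens be drawn independently from one finitely supported distribution, and let $\pi$ be uniform and independent of them. Define $u$ from the first $K-1$ tokens and $\pi$. Then
$$\mathbb E\,u(v_K,\lambda_K,a_K)\le\mathbb Ef_i(\{v_1,\dots,v_K\}).$$

*Proof.* Sort the tokens by $(a_j,\pi(j))$. Let $B^j$ consist of the elements of the tokens before $j$, and let $w^j$ be the product of $1-\lambda_l/K$ over the tokens after $j$. Put
$$D_j=w^j\big[Kf_i(v_j|B^j)-\lambda_j(a_j-f_i(B^j))\big].$$
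Then
$$\frac{D_j+w^j\lambda_ja_j}{K}=w^jf_i(B^j\cup v_j)-w^j\Big(1-\frac{\lambda_j}K\Big)f_i(B^j).$$
The right side telescopes along the sorted order, so
$$f_i(\{v_1,\dots,v_K\})=\frac1K\sum_jD_j+\frac1K\sum_jw^j\lambda_ja_j.\tag{5}$$
By exchangeability, the first term has expectation $\mathbb ED_K$.

For $s\ge0$, the tokens with $a_j>s$ form a final segment of the order. Hence
$$\frac1K\sum_{j:\,a_j>s}w^j\lambda_j=1-\prod_j\Big(1-\frac{\lambda_j\mathbf 1[a_j>s]}K\Big).$$
By independence, the inequality $1-t\le e^{-t}$, and Jensen's inequality, the expectation of this quantity is at least
$$1-\exp\big(-\mathbb E[\lambda_K\mathbf 1[a_K>s]]\big)\ge\mathbb E\big[(1-e^{-\lambda_K})\mathbf 1[a_K>s]\big].$$
Integrating over $s$ shows that the second term of (5) has expectation at least $\mathbb E[(1-e^{-\lambda_K})a_K]$. Since $u(v_K,\lambda_K,a_K)=(1-e^{-\lambda_K})a_K+D_K$, the claim follows. ∎

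The agent learns a label for each element by exponential weights, whose guarantee is as follows.

**Lemma 2** ([15, Theorem 2.2]). Fix a finite set $\Theta$, a horizon $J$ and an interval of length $D$. The exponential weights algorithm chooses distributions $p^j$ on $\Theta$, each depending only on earlier gains. For every sequence of gains $u^j$ with values in that interval,
$$\max_\theta\frac1J\sum_ju^j(\theta)\le\frac1J\sum_j\langle p^j,u^j\rangle+D\sqrt{\frac{\ln|\Theta|}{2J}}.$$

**Algorithm 1: Local scores of agent $i$.**
Input: a probability vector $x$ and $\delta,\beta\in(0,1)$.

1. Compute $M_i=\max_vf_i(v)$. If $M_i=0$, return the zero vector.
2. Put $N=\lceil3K/\delta\rceil$. Let $\Theta$ consist of the labels with $\lambda\in\{1/N,2/N,\dots,1\}$ and $\lambda a\in\{0,KM_i/N,\dots,KM_i\}$. Put $J=\lceil72K^4\delta^{-2}\ln(|\Theta|/\beta)\rceil$.
3. For each $v\in V$, start a copy of exponential weights on $\Theta$, with distributions $p_v^j$.
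4. For $j=1,\dots,J$, draw $K-1$ independent tokens with probabilities $x_vp_v^j(\theta)$, and a uniform permutation. Form $u$ by (4), put $u^j=\min\{u,2K^2M_i\}$, and give the gains $u^j(v,\cdot)$ to copy $v$.
5. Return $c_{i,v}=\max_{\theta\in\Theta}\frac1J\sum_ju^j(v,\theta)+\delta M_i/2$ for all $v\in V$.

Each iteration involves at most $K$ distinct sets $B_a$, and hence $O(Km)$ queries.

**Lemma 3.** The vector $c_i$ satisfies the following.

(a) $c_i\ge0$ and $\max_vc_{i,v}\ge M_i/2$.

(b) $\frac1K\sum_{v\in O}c_{i,v}\ge(1-e^{-\gamma_i})f_i(O)$ for every $K$-set $O$.

(c) With probability at least $1-\beta$, $\langle x,c_i\rangle\le\mathbb Ef_i(S_x)+\delta M_i$.

*Proof.* Write $M=M_i$. By (3) with $B=\emptyset$, we have $\gamma_if_i(O)\le KM$. This settles the case $M=0$, so assume $M>0$. Since $u\ge-\lambda a\ge-KM$, all gains lie in an interval of length $D=3K^2M$.

(a) Labels with $a=0$ have nonnegative gains, so $c_i\ge0$. Now let $f_i(v)=M$, and choose $(1,a)\in\Theta$ with $M-\delta M/3\le a\le M$. We have $f_i(v|B)\ge M-f_i(B)$ for all $B$, so the bracket in (4) is nonnegative. Thus $c_{i,v}\ge a/2+\delta M/2\ge M/2$.

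(b) Choose $(\lambda,a)\in\Theta$ with
$$0\le\lambda-\gamma_i\le1/N,\qquad0\le\gamma_if_i(O)-\lambda a\le KM/N.$$
By (3), the bracket in (4) has a nonnegative average over $v\in O$. Hence the average of $u(v,\lambda,a)$ over $O$ is at least $(1-e^{-\lambda})a$.

The same bound holds for $u^j$. Indeed, if some term is truncated, the average is at least
$$\frac{2K^2M-(K-1)KM}{K}\ge KM\ge(1-e^{-\lambda})a.$$
Finally, $\varphi$ is $\frac12$-Lipschitz and at most $1$ on $[0,1]$. Therefore
$$(1-e^{-\lambda})a=\lambda a\,\varphi(\lambda)\ge(1-e^{-\gamma_i})f_i(O)-\frac{3KM}{2N},$$
and $3KM/(2N)\le\delta M/2$.

(c) Put $Y_j=\sum_{v,\theta}x_vp_v^j(\theta)u^j(v,\theta)$. By Lemma 1, its conditional expectation given the earlier iterations is at most $\mathbb Ef_i(S_x)$. The Azuma–Hoeffding inequality gives, with probability at least $1-\beta$,
$$\frac1J\sum_jY_j\le\mathbb Ef_i(S_x)+D\sqrt{\frac{\ln(1/\beta)}{2J}}.$$
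Apply Lemma 2 to each copy and average with weights $x_v$. On the same event,
$$\langle x,c_i\rangle\le\mathbb Ef_i(S_x)+2D\sqrt{\frac{\ln(|\Theta|/\beta)}{2J}}+\frac{\delta M}2\le\mathbb Ef_i(S_x)+\delta M.\qquad∎$$

We now combine the scores over the network.

**Algorithm 2: Distributed selection.**
Design parameters: $\epsilon\in(0,1/2]$ and an integer $T\ge1$.

Put $R=\lfloor8K\epsilon^{-2}\ln(m/K)\rfloor+1$, $\delta=\epsilon/(2m)$ and $\beta=\epsilon/(nR)$. Let $x^1$ be uniform. For $r=1,\dots,R$:

1. Each agent computes $c_i^r$ by Algorithm 1 with input $x^r,\delta,\beta$.
2. The agents average these vectors for $T$ steps using $W$. For $d(\mathcal G)$ further steps, each takes the coordinatewise maximum of its own and its neighbors' vectors. All agents now hold the same vector $\hat c^r$.
3. Put $L_r=\max_{s\le r}\langle x^s,\hat c^s\rangle$. If $L_r=0$, output $\emptyset$ and stop. Otherwise, put
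$$y_v^r=\min\Big\{1,\frac{\hat c_v^r}{2KL_r}\Big\},\qquad x_v^{r+1}=\frac{x_v^r(1+\epsilon y_v^r)}{1+\epsilon\langle x^r,y^r\rangle}.$$

After round $R$, let $x^*$ be the first iterate attaining $L_R$. One designated agent samples $\bar S=S_{x^*}$ and broadcasts it.

## IV. Convergence Analysis

**Lemma 4.** Let $c^r=\frac1n\sum_ic_i^r$. Then $c^r\le\hat c^r\le(1+n\mu^T)c^r$ coordinatewise.

*Proof.* After $T$ steps, agent $i$ holds $\sum_j(W^T)_{ij}c_j^r$. These vectors have average $c^r$, which gives the lower bound. The spectral theorem gives $(W^T)_{ij}\le1/n+\mu^T$. Since $c_j^r\ge0$, the upper bound follows. ∎

**Theorem 1.** Under Assumption 1, Algorithm 2 gives all agents a common set $\bar S$ with $|\bar S|\le K$ and
$$\mathbb Ef(\bar S)\ge(1-3\epsilon-n\mu^T)\,\Lambda.$$
It uses $R(T+d(\mathcal G))+d(\mathcal G)$ communication steps. Each agent's number of queries and arithmetic operations, apart from consensus, is polynomial in $m$, $1/\epsilon$ and $\log n$.

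*Proof.* The resource bounds follow from the descriptions of the algorithms. Put $\bar M=\frac1n\sum_iM_i$. Lemmas 3(a) and 4 give $L_1\ge\bar M/(2m)$. If $L_1=0$, then $\Lambda=0$ and there is nothing to prove. Otherwise, the algorithm runs for $R$ rounds, and $\delta\bar M\le\epsilon L_R$.

We claim that $\Lambda\le(1+\epsilon)L_R$. Suppose not, and let $O$ attain (2). By Lemmas 3(b) and 4, every round satisfies
$$\sum_{v\in O}y_v^r\ge\min\Big\{1,\frac\Lambda{2L_r}\Big\}\ge\frac{1+\epsilon}2,\qquad\langle x^r,y^r\rangle\le\frac1{2K}.$$
Let $\Phi_r=\sum_{v\in O}\ln x_v^r$. Using $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, we obtain
$$\Phi_{r+1}-\Phi_r\ge\epsilon\Big(1-\frac\epsilon2\Big)\frac{1+\epsilon}2-\frac\epsilon2\ge\frac{\epsilon^2}8.$$
However, $\Phi_1=-K\ln m$, and $\Phi_{R+1}\le-K\ln K$ by concavity. This contradicts the choice of $R$.

With probability at least $1-\epsilon$, Lemma 3(c) holds in all $nR$ calls. On this event,
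$$L_R\le(1+n\mu^T)\big(\mathbb E[f(\bar S)\mid x^*]+\epsilon L_R\big),$$
so $\mathbb E[f(\bar S)\mid x^*]\ge(1-\epsilon-n\mu^T)L_R$. The theorem follows because $f\ge0$ and $L_R\ge(1-\epsilon)\Lambda$. ∎

Thus $O(\log(n/\epsilon)/(1-\mu))$ averaging steps per round suffice to obtain $(1-4\epsilon)\Lambda$.

## V. Deterministic Algorithms

In this section, algorithms may be centralized and may query every $f_i$. We count only queries. We first adapt the method of [5], [7].

**Proposition 1.** Let $\lambda_i\in[\gamma_i,1]$ and $S_0=\emptyset$. For $j=0,\dots,K-1$, form $S_{j+1}$ by adding an element that maximizes $\sum_i(1-\lambda_i/K)^{K-j-1}f_i(v|S_j)$. Then every $K$-set $O$ satisfies
$$f(S_K)\ge\frac1n\sum_i\gamma_i\varphi(\lambda_i)f_i(O).$$

*Proof.* Let $\Psi_j=\sum_i(1-\lambda_i/K)^{K-j}f_i(S_j)$. Comparing the chosen element with an average element of $O$ and using (3), we get
$$\Psi_{j+1}-\Psi_j\ge\frac1K\sum_i(1-\lambda_i/K)^{K-j-1}\gamma_if_i(O).$$
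Sum over $j$ and use $\frac1K\sum_{j<K}(1-\lambda/K)^j\ge\varphi(\lambda)$. ∎

With known ratios, one run attains $\Lambda$. With unknown ratios, the best of $\lceil1/\epsilon\rceil^n$ runs over a grid attains $(1-\epsilon)\Lambda$, since $\varphi(\gamma+\epsilon)\ge e^{-\epsilon}\varphi(\gamma)$. We now show that exponential dependence on $n$ is unavoidable.

### A. The adversary

For the rest of this section, fix
$$\sigma=10^{-5},\qquad\delta=\sigma^2,\qquad C=2\sigma^{-3}.$$
Let $k$ be sufficiently large, $n=2k$ and $K=k^2$. Split the agents into pairs $\{i,\bar i\}$. Let $V$ be the disjoint union of blocks $V_1,\dots,V_n$ of size $k^4$, and define
$$\xi_i(S)=\frac{|S\cap V_i|}k,\qquad\ell_i(S)=\frac{|S|}K+\xi_i(S)+\frac{\xi_{\bar i}(S)}\sigma.$$
Every $K$-set $S$ satisfies $\frac1n\sum_i\ell_i(S)=\bar\ell$, where $\bar\ell=(3+1/\sigma)/2$.

We subtract two penalties from the modular functions $\ell_i$. The first applies to sets that are spread unevenly over the blocks. The second applies to evenly spread sets that the algorithm has queried. Within each pair, it is charged to the agent whose block was filled second. That agent has already gained much from its partner's block, so a drop in its marginal gains is compatible with a relatively large ratio.

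For the first penalty, let $H(s)=\sqrt{1+s^2}-1$. For $y\in\mathbb R^n$ with mean $\bar y$, put
$$P(y)=\frac1n\sum_jH(y_j-\bar y).$$
This function is nonnegative and convex. Since $|H'|\le1$ and $0\le H''\le1$, we have
$$\sum_j\partial_jP=0,\quad|\partial_jP|\le\frac1k,\quad|\partial_jP-\partial_{\bar j}P|\le\frac1k,\quad\partial_j^2P\le\frac1n.\tag{6}$$

The second penalty depends on a list of sets $Q_1,\dots,Q_q$, where $1\le q\le2^{\delta^2k}$. For $t=0,\dots,q$, let
$$Z_i^t(S)=1+\sum_{s=1}^t2^{|S\cap Q_s\cap V_i|},$$
and interpolate linearly for real $t\in[0,q]$. For a given set $S$ and pair $\{i,\bar i\}$, let $t^*$ be the time at which $Z_i^t(S)Z_{\bar i}^t(S)=2^{k/4}$, or $q$ if there is no such time. Define
$$\rho_i(S)=\tfrac1k\log_2Z_i^{t^*}(S).$$

**Lemma 5.** The functions $\rho_i$ satisfy the following.

(a) $0\le\rho_i(S)\le\min\{1/4,\ \xi_i(S)+\delta\}$.

(b) If $\xi_i(Q_s)\ge1/4$, then $\rho_i(Q_s)+\rho_{\bar i}(Q_s)=1/4$, and both terms depend only on $Q_1,\dots,Q_s$.

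(c) $|\rho_i(v|B)|\le1/k$, and $\rho_i(v|B)=0$ for $v\notin V_i\cup V_{\bar i}$. Moreover, if $D$ is contained in one block, then
$$\sum_{v\in D}|\rho_i(v|B)|\le\frac2k\max_s|D\cap Q_s|.$$

*Proof.* Part (a) follows from the stopping rule and the bounds $1\le Z_i^t(S)\le(q+1)2^{k\xi_i(S)}$. In (b), we have $Z_i^s(Q_s)\ge2^{k/4}$, so $t^*\le s$.

For (c), elements outside the two blocks clearly have no effect. Let $j\in\{i,\bar i\}$ and $v\in V_j\setminus B$, and let $t^*$ be the stopping time for $B$. Adding $v$ leaves $Z_{\bar j}^t$ unchanged and does not decrease $Z_j^t$. Thus the stopping time does not increase, and neither does $\rho_{\bar j}$. On the other hand,
$$\rho_j+\rho_{\bar j}=\min\big\{\tfrac14,\ \tfrac1k\log_2(Z_j^qZ_{\bar j}^q)\big\}$$
does not decrease.

Let $\pi_v\in[0,1]$ be the fraction of $Z_j^{t^*}(B)$ contributed by the terms with $v\in Q_s$. Adding $v$ doubles exactly these terms. Since $Z_j^t$ increases with $t$, we conclude that
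$$0\le-\rho_{\bar j}(v|B)\le\rho_j(v|B)\le\tfrac1k\log_2(1+\pi_v)\le\tfrac1k\min\{1,2\pi_v\}.$$
For $D\subseteq V_j$, we have $\sum_{v\in D\setminus B}\pi_v\le\max_s|D\cap Q_s|$. ∎

Now fix a deterministic algorithm that makes at most $2^{\delta^2k}-1$ queries. Put $\psi(s)=\min\{1,(4s-1)^+\}$. We answer a query for $f_i(Q)$ as follows. If $|Q|>2CK$, we answer $C$. Otherwise, we append $Q$ to the list and answer
$$\min\Big\{C,\ \ell_i(Q)-\tfrac1{20}\big[\rho_{\bar i}(Q)\psi(\xi_i(Q))+P(\xi(Q))\big]\Big\}.\tag{7}$$
Later additions to the list do not change (7), because either $\psi(\xi_i(Q))=0$ or Lemma 5(b) applies.

When the algorithm stops, we enlarge its output to a $K$-set $\hat S$ and append $\hat S$ to the list. From now on, the functions $\rho_i$ refer to this final list.

### B. An instance consistent with the answers

Let $I$ contain one agent from each pair, and let $O$ contain exactly $k$ elements of $V_i$ for each $i\in I$, and no others. Then $|O|=K$, and $\xi(O)$ is the indicator vector $\mathbf 1_I$.

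**Lemma 6.** We can choose $I$ and $O$ so that every listed set $Q$ satisfies
$$|\langle\nabla P(\xi(Q)),\mathbf 1_I\rangle|\le\delta,\qquad|Q\cap O|\le\delta k.$$

*Proof.* Choose $I$ and then $O$ uniformly at random. By (6), the inner product has mean zero and is a sum of $k$ independent terms, each with range at most $1/k$. By Hoeffding's inequality, the first condition fails with probability at most $2e^{-2\delta^2k}$.

Any $r$ given elements all belong to $O$ with probability at most $k^{-3r}$. Since $|Q|\le2Ck^2$, the second condition fails with probability at most $(2C/k)^{\delta k}$. A union bound over at most $2^{\delta^2k}$ sets completes the proof. ∎

Fix such $I$ and $O$. We flatten the first penalty in the direction $\mathbf 1_I$ by setting
$$P_I(y)=\min_{t\in\mathbb R}\big[P(y+t\mathbf 1_I)+\delta|t|\big],$$
and define
$$g_i(S)=\ell_i(S)-\tfrac1{20}\big[\rho_{\bar i}(S)\psi(\xi_i(S))+P_I(\xi(S))\big].$$
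Put $b_i=\ell_i(O)$ and $z_i(S)=\ell_i(S\cap O)/b_i$. The table records $b_i$ and defines $\lambda_i$ and $\zeta_i$.

| | $b_i$ | $\lambda_i$ | $\zeta_i(S)$ |
|---|---|---|---|
| $i\in I$ | $2$ | $\sigma$ | $\min\{1/4,\xi_{\bar i}(S)\}$ |
| $i\notin I$ | $1+1/\sigma$ | $\sigma^2$ | $0$ |

Note that adding elements of $O$ never changes $\zeta_i$.

**Lemma 7.** For $v\notin B$,
$$0.9\,\ell_i(v)\le g_i(v|B)\le1.1\,\ell_i(v).\tag{8}$$
For $A\subseteq O\setminus B$ and $a=z_i(A)$,
$$\sum_{v\in A}g_i(v|B)\ge b_i\Big(2a-1-\frac\delta5-\frac{\zeta_i(B)}{10}\Big).\tag{9}$$

*Proof.* By (6), one element changes $P_I(\xi)$ by at most $1/K$. By Lemma 5, it changes $\rho_{\bar i}\psi(\xi_i)$ by at most $2/k$, and only if it lies in $V_i\cup V_{\bar i}$. The total change is at most $2\ell_i(v)$, which proves (8).

For (9), we bound the sum over $A$ of the marginals of each penalty. The set $O$ meets only one block of the pair $\{i,\bar i\}$. By Lemmas 5(c) and 6, changes of $\rho_{\bar i}$ therefore contribute at most $2\delta$. Changes of $\psi(\xi_i)$ occur only if $i\in I$, and contribute at most $4\rho_{\bar i}(B)\le4\zeta_i(B)+4\delta$.

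Next, let $y^*=\xi(B)+t\mathbf 1_I$, where $t$ attains the minimum defining $P_I(\xi(B))$. Optimality of $t$ gives $|\langle\nabla P(y^*),\mathbf 1_I\rangle|\le\delta$. Using the same $t$ at $B\cup v$, we see from (6) that the marginal of $P_I(\xi)$ for $v\in V_j\setminus B$ is at most
$$p_v=\frac{\partial_jP(y^*)}k+\frac1{2nK}.$$
Define $p_v$ by this formula for all $v$. Then $p_v\ge-1/K$ and $\sum_{v\in O}p_v\le\delta+1/(2n)\le2\delta$. Hence
$$\sum_{v\in A}p_v\le2\delta+\frac{|O\setminus A|}K\le2\delta+b_i(1-a).$$
Altogether,
$$\sum_{v\in A}g_i(v|B)\ge b_ia-\tfrac1{20}\big[8\delta+4\zeta_i(B)+b_i(1-a)\big].$$
This implies (9), since $b_i\ge2$ and $a\le1$. ∎

Finally, we add a reward for containing much of $O$. With $\chi(a)=\max\{0,\ a/2,\ 2a-1\}$, define
$$h_i(S)=g_i(S)+\frac{b_i}{\lambda_i}\Big(1-4\lambda_i-\frac{\zeta_i(S)}3\Big)\chi(z_i(S)-\delta),\qquad f_i=\min\{C,h_i\}.$$

**Lemma 8.** Each $f_i$ is normalized and monotone, has ratio at least $\lambda_i$, and agrees with all answers given to the algorithm.

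*Proof.* We first check the answers. If $|Q|>2CK$, then $h_i(Q)\ge g_i(Q)\ge0.9|Q|/K\ge C$ by (8). If $Q$ is listed, Lemma 6 and the convexity of $P$ give $P_I(\xi(Q))=P(\xi(Q))$. Each $v\in O$ has $\ell_i(v)\le b_i/k$, so $z_i(Q)\le\delta$ and the reward vanishes. Thus $f_i(Q)$ equals (7).

It suffices to prove the other claims for $h_i$, and we drop the index $i$. Clearly $h(\emptyset)=0$. The factor $1-4\lambda-\zeta/3$ lies in $[0.9,1]$.

An element $v\notin O$ affects the reward only if $i\in I$ and $v\in V_{\bar i}$. It then lowers the reward by at most $2/(3\sigma k)\le\frac23\ell(v)$. Together with (8), this gives
$$\ell(v)/5\le h(v|B)\le1.1\,\ell(v)\qquad(v\notin O\cup B).\tag{10}$$
Since the slopes of $\chi$ lie in $[0,2]$, we also have
$$g(v|B)\le h(v|B)\le3\ell(v)/\lambda\qquad(v\in O\setminus B).\tag{11}$$
In particular, $h$ is monotone.

We now verify (1) with ratio $\lambda$ for disjoint sets $A,B$. Add the elements of $A\cap O$ first. By (10), $\lambda$ times the subsequent gain from $A\setminus O$ is at most $\sum_{v\in A\setminus O}h(v|B)$. We may therefore assume that $A\subseteq O$.

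Suppose $z(B)\ge\delta$. Then the relevant slopes of $\chi$ are at least $1/2$, so $h(v|B)\ge0.45\,\ell(v)/\lambda$ for $v\in A$. By (11), inequality (1) holds with ratio $0.15\ge\lambda$.

Suppose instead that $z(B)<\delta$, and put $a=z(A)$. Then
$$\lambda h(A|B)\le b\Big[1.1\lambda a+\Big(1-4\lambda-\frac{\zeta(B)}3\Big)\chi(a)\Big].$$
If $a\le2/3$, then $\chi(a)=a/2$, and the right side is at most $0.9ba$. If $a>2/3$, then $\chi(a)=2a-1\ge1/3$, and the right side is at most
$$b\Big[2a-1+1.1\lambda-\frac{4\lambda}3-\frac{\zeta(B)}9\Big]\le b\Big[2a-1-\frac\delta5-\frac{\zeta(B)}{10}\Big],$$
where we used $\lambda\ge\delta$. By (8) in the first case and (9) in the second,
$$\lambda h(A|B)\le\sum_{v\in A}g(v|B)\le\sum_{v\in A}h(v|B).\qquad∎$$

### C. The lower bound

**Theorem 2.** There are absolute constants $\epsilon_0,c>0$ with the following property. Let $n=2k$ be sufficiently large, $K=k^2$ and $m=2k^5$. For every deterministic algorithm that is not given the ratios and makes at most $2^{cn}$ queries to $f_1,\dots,f_n$, there is an instance on which its output $S$ satisfies
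$$f(S)<(1-\epsilon_0)\Lambda.$$

*Proof.* Take $c=\delta^2/4$ and the instance constructed above. Since $b_i/\lambda_i\le C$, we have
$$f_i(O)\ge\frac{b_i}{\lambda_i}(1-4\lambda_i)(1-2\delta).$$
Moreover, $1-e^{-\gamma_i}\ge\lambda_i(1-\lambda_i/2)$, $\delta\le\lambda_i$ and $b_i\lambda_i\le2\sigma$. Thus
$$(1-e^{-\gamma_i})f_i(O)\ge b_i(1-7\lambda_i)\ge b_i-14\sigma.$$
Averaging over the agents gives $\Lambda\ge\bar\ell-14\sigma$.

The set $\hat S\supseteq S$ is listed, and $\xi(\hat S)$ has mean $1/2$. Evaluating all terms at $\hat S$, we obtain
$$f(S)\le f(\hat S)\le\bar\ell-\frac1{20n}\sum_i\big[\rho_{\bar i}\psi(\xi_i)+H(\xi_i-\tfrac12)\big].$$
If both coordinates $\xi_i,\xi_{\bar i}$ of a pair are at least $3/10$, the pair contributes at least $\frac14\cdot\frac15$ to the sum, by Lemma 5(b). Otherwise, it contributes at least $H(1/5)>1/51$. There are $n/2$ pairs, so $f(S)\le\bar\ell-1/2040$. Consequently,
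$$\frac{f(S)}\Lambda\le1-\frac{1/2040-14\sigma}{\bar\ell}<1-10^{-9}.\qquad∎$$

The constant $\epsilon_0=10^{-9}$ is very small, and we have not optimized it. By Theorem 1, polynomially many queries give a randomized algorithm at least $(1-\epsilon_0/2)\Lambda$ in expectation. On these instances $f\le C$ and $\Lambda\ge1$, so the best of constantly many runs also exceeds $(1-\epsilon_0)\Lambda$ with probability at least $0.99$.

## VI. Optimality of the Benchmark

The following result shows that $\Lambda$ is the right target, and that the agents must use their individual functions to reach it. The proof is in the appendix.

**Proposition 2.** Let $K$ be a sufficiently large multiple of $300$, let $m=K^2$, and consider any randomized algorithm making at most $2^K$ queries.

(a) Fix $\lambda_i\in(0,1]$, $a_i>0$ and $\epsilon>0$, independently of $K$. There is an instance with $\gamma_i\ge\lambda_i$, and a $K$-set $O$ with $f_i(O)=f_i(V)=a_i$ for all $i$, on which the output satisfies
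$$\mathbb Ef(S)\le\frac1n\sum_i(1-e^{-\lambda_i}+\epsilon)a_i.$$

(b) If the algorithm queries only $f$, there is an instance with two agents on which $\mathbb Ef(S)<0.81\Lambda$.

Part (b) applies to the greedy algorithm for $f$, which the algorithm of [1] emulates. Proposition 1, with all $\lambda_i=1$, shows that this greedy algorithm always attains at least $(1-1/e)\Lambda$.

## VII. Conclusions

Each agent's contribution can be given its own optimal factor $1-e^{-\gamma_i}$. With polynomially many queries, this is possible if the ratios are known or if randomization is allowed, and impossible otherwise. The exact fraction of $\Lambda$ attainable deterministically remains open. It would also be useful to reduce the local work of Algorithm 1, which is a polynomial of high degree.

## Appendix

### Proof of Proposition 2

We use the hidden-set method of [4]. Let $O$ be a uniformly random $K$-set, and fix constants $\tau>0$ and $C>1$. Suppose the oracle agrees with a reference oracle, independent of $O$, whenever $|S\cap O|\le\tau K$ or $|S|\ge CK$. For a fixed set with $|S|<CK$,
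$$\Pr(|S\cap O|>\tau K)\le2^K(C/K)^{\tau K}=o(2^{-K}).$$
Fix the algorithm's random choices, run it on the reference oracle, and take a union bound over its queries and output. With probability $1-o(1)$, the real run is identical and its output has the reference value. The functions below are bounded independently of $K$, so the exceptional event contributes $o(1)$ to the expectation.

We also use the following fact. The product of a function of $|S\cap O|$ and a function of $|S\setminus O|$ is nonincreasing and supermodular if both are nonnegative, nonincreasing and convex.

(a) Put $t=\lceil\tau K\rceil$ and $r=1-1/(K-t)$. Let $\phi(j)=r^j$ for $j\le t$, and $\phi(j)=r^t(K-j)/(K-t)$ for $t\le j\le K$. This sequence is nonincreasing and convex, and $\phi(j)\le r^j$. Hence
$$h(S)=\min\Big\{1,\ \frac{1-r^{|S\setminus O|}\phi(|S\cap O|)}{1-\tau}\Big\}$$
is normalized, monotone and submodular, with $h(O)=1$.

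Define $f_i=a_i(1-(1-h)^{\lambda_i})$. If $h(B)<1$ and $s=h(A|B)/(1-h(B))$, then
$$f_i(A|B)=a_i(1-h(B))^{\lambda_i}\big(1-(1-s)^{\lambda_i}\big).$$
Since $\lambda s\le1-(1-s)^\lambda\le s$ for $\lambda\in(0,1]$ and $s\in[0,1]$, the submodularity of $h$ gives $\gamma_i\ge\lambda_i$.

If $|S\cap O|\le\tau K$ or $|S|\ge K\ln(1/\tau)$, then $h(S)=\min\{1,(1-r^{|S|})/(1-\tau)\}$, which does not depend on $O$. At $|S|=K$, this value tends to $1-1/e$ as $K\to\infty$ and then $\tau\to0$. This proves (a).

(b) Put $\tau=1/300$, $\lambda=1/1000$, $x=|S\cap O|/K$ and $y=|S\setminus O|/K$. Define
$$u(y)=(2e^{-y}-1)^+,\qquad G(s)=\int_0^s(u(t)+1+3\tau)\,dt.$$
The function $f_1=1-(1-x)u(y)$ is normalized, monotone and submodular, with $f_1(O)=1$.

Let $p(x,y)=G(x+y)-f_1$. Almost everywhere, $0\le-u'\le u+1\le2$. For $x\le\tau$, it follows that $1\le\partial_xp\le2$ and $\tau\le\partial_yp\le3$. Define
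$$f_2=\min\big\{1/\lambda,\ p(\min\{x,\tau\},y)+(x-\tau)^+/\lambda\big\}.$$
Before truncation, $K$ times the marginal of a new element lies in $[1,1/\lambda]$ for elements of $O$, and in $[\tau,3]$ for the others. Thus $\gamma_2\ge\lambda$. Since $f_2(O)\ge(1-\tau)/\lambda$,
$$2\Lambda\ge1-1/e+(1-\lambda/2)(1-\tau)>1.628.$$

Note that $f_1=1$ for $y\ge\ln2$, and that $G(1)<1/\lambda$. Consequently,
$$f_1+f_2=\min\{G(|S|/K),\ 1+1/\lambda\}$$
whenever $x\le\tau$ or $|S|\ge(2+1/\lambda)K$. The hidden-set argument gives
$$2\,\mathbb Ef(S)\le G(1)+o(1)=2-\ln2+3\tau+o(1)<1.317.$$
As $1.317/1.628<0.81$, this proves (b). ∎
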